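# Optimal regret bounds for meta-learning a full-matrix preconditioner with linear Monge mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, up to logarithmic factors, the cost of learning the initialization and the full-matrix preconditioner of online gradient descent from $T$ adversarial convex tasks. The best preconditioner in hindsight is the linear Monge mapping from the gradients to the task optima. The best guarantee known to us approaches its task-averaged regret bound at rate $T^{-1/8}$. We obtain the rate $\tilde O(d/T)$ in dimension $d$, with leading constant one and no assumption on eigenvalues. More precisely, the total excess regret is governed by the truncated nuclear norm of the centered task optima, so the bound is dimension free. When the comparators are never observed, a second algorithm pays their full nuclear norm, which yields a transfer risk bound with rate $T^{-1/2}$. Lower bounds show that both results are optimal for every decay of the spectrum.

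## 1 Introduction

Meta-learning uses past tasks to tune the algorithm that will solve the next one. For a gradient method there are two things to tune: the starting point and the geometry of the steps. Steps should be long in the directions where the solutions of the tasks differ, and short in the directions where the gradients are large. These two families of directions need not be aligned, and balancing them requires a full matrix.

**Online meta-learning.** A learner faces $T$ tasks of $m$ rounds each, on a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. In round $i$ of task $t$ it plays $w_{t,i}\in\mathcal W$ and suffers a convex loss $f_{t,i}(w_{t,i})$. It then receives a subgradient $g_{t,i}$ with $\|g_{t,i}\|\le L$. Its regret against $u_1,\dots,u_T\in\mathcal W$ is
$$\mathrm{Reg}=\sum_{t,i}\big(f_{t,i}(w_{t,i})-f_{t,i}(u_t)\big).$$
Projected gradient descent with preconditioner $H\succ0$, restarted at $\phi$ for each task, has the classical regret bound
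$$\frac12\sum_t\|u_t-\phi\|^2_{H^{-1}}+\frac12\sum_{t,i}\|g_{t,i}\|_H^2. \tag{1}$$
Let $\bar u$ be the mean of the $u_t$, and set
$$U=\sum_t(u_t-\bar u)(u_t-\bar u)^\top,\qquad G=\sum_{t,i}g_{t,i}g_{t,i}^\top .$$
The infimum of (1) over $\phi$ and $H$ equals
$$F(U,G)=\operatorname{tr}\big(U^{1/2}GU^{1/2}\big)^{1/2}. \tag{2}$$
We call $\mathrm{Reg}-F(U,G)$ the *excess regret*. As in the analysis of AdaGrad (Duchi et al., 2011), $G$ is built from the learner's own gradients.

**Learning the preconditioner.** Khodak et al. (2019) introduced this benchmark, with a slightly larger constant, in their ARUBA framework. There $u_t$ minimizes the total loss of task $t$ and is available when that task ends. They set $\phi$ to the running mean and obtain $H$ from a regularized Riccati equation. Their task-averaged excess decays as $\tilde O(T^{-1/8})$ for a full matrix, and at best as $\tilde O(T^{-2/5})$ for a diagonal one. Both rates are slower than the $T^{-1/2}$ they reach for a scalar step size. To our knowledge, the correct rate and its dependence on the dimension have remained open.

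**Learning a linear representation.** A preconditioner is equivalent to a linear feature map. Learning such a map across tasks was studied by Maurer (2009), Bullins et al. (2019) and Denevi et al. (2019). The quantity (2) is the oracle value in Denevi et al. (2021, Proposition 10).

Trace-norm methods give bounds in terms of $\|G\|^{1/2}\operatorname{tr}U^{1/2}$, with uncentered $U$ and up to constant or logarithmic factors (Pontil and Maurer, 2013; Foster et al., 2018). This product can be much larger than (2), because it ignores how $U$ and $G$ are aligned. Rates of order $1/T$ are known in a different setting, the PAC-Bayesian learning of a prior from i.i.d. tasks (Riou et al., 2023).

**Contributions.** Let $\sigma_1\ge\sigma_2\ge\dots$ be the square roots of the eigenvalues of $U$.

- When $u_t$ is observed after task $t$, we obtain excess regret $\tilde O\big(L\sqrt m\,(D+\sum_k\sigma_k\wedge D)\big)$. Per task, this is $\tilde O(LD\sqrt m\,d/T)$.
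- When the $u_t$ are never observed, we obtain $\tilde O\big(L\sqrt m\,(D\sqrt T+\sum_k\sigma_k)\big)$ for all comparators simultaneously. We deduce a transfer risk bound.
- We prove that both bounds are optimal up to powers of $\log T$, for every prescribed upper bound on the $\sigma_k$. We also show that deterministic tuning of plain gradient descent cannot beat the rate $T^{-1/2}$.

**Organization of the paper.** Section 2 treats observed optima and Section 3 unobserved comparators. Section 4 contains the lower bounds. The proofs are gathered in Section 6.

**Definitions and notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. We set $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\|y\|_A^2=y^\top Ay$. The minimum of two numbers is $a\wedge b$. Throughout, $\ell=\log(8T)$ and $C$ is a numerical constant.

Let $\Gamma_t=\sum_ig_{t,i}g_{t,i}^\top$, and let $\bar u_t,U_t,G_t$ be the values of $\bar u,U,G$ for the first $t$ tasks. Then $U_1=0$, and for $t\ge2$,
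$$U_t=U_{t-1}+v_tv_t^\top,\qquad v_t=c_t(u_t-\bar u_{t-1}),\qquad c_t=\sqrt{1-1/t}.$$
The learner knows $T,m,L,D$. When describing and analyzing the algorithms, we rescale so that $D=1$ and $L=m^{-1/2}$. In these units $\operatorname{tr}\Gamma_t\le1$ and $\sigma_1^2\le T$.

## 2 Monge preconditioning and regret with observed optima

**Linear Monge mapping.** For $K\succ0$ and $U\succeq0$, the optimal transport from $\mathcal N(0,K)$ to $\mathcal N(0,U)$ is the matrix geometric mean
$$H(U,K)=K^{-1}\#U=K^{-1/2}\big(K^{1/2}UK^{1/2}\big)^{1/2}K^{-1/2}$$
(Dowson and Landau, 1982; Bhatia et al., 2019). When $U$ and $G$ are invertible, $H(U,G)$ minimizes (1).

We split this mapping into scales. For $\tau>0$ and $U,K\succeq0$, let
$$A_\tau(U,K)=U^{1/2}\big(\tau^2I+U^{1/2}KU^{1/2}\big)^{-1}U^{1/2}.$$
For invertible $U$ this is $(K+\tau^2U^{-1})^{-1}$. By continuity, it is always increasing in $U$ and decreasing in $K$ and $\tau$. For $K\succ0$ we have $A_\tau\preceq K^{-1}$, $A_\tau\preceq U/\tau^2$ and
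$$H(U,K)=\frac2\pi\int_0^\infty A_\tau(U,K)\,d\tau. \tag{3}$$
The next lemma describes how the benchmark grows when one task is added.

**Lemma 1.** *Let $K\succ0$ and $U,\Gamma\succeq0$. Write $A_\tau=A_\tau(U,K)$, $H=H(U,K)$ and $b_\tau=\langle A_\tau,\Gamma\rangle$. If $\|y\|^2_{K^{-1}}\le1/2$, then for every $v$,*
$$\langle y,v\rangle\le F(U+vv^\top,K+\Gamma)-F(U,K)+\frac{\|y\|_H^2-\langle H,\Gamma\rangle}2+\frac1\pi\int_0^\infty\big(\|y\|_{A_\tau}^4+b_\tau^2\big)\,d\tau .$$

The quadratic term is exactly what gradient descent with preconditioner $H$ earns on gradients that sum to $-y$. Our algorithm adds a correction that pays for the quartic term.

**Potential learners.** Let $\mathcal K$ be a compact convex set with support function $h_{\mathcal K}$. Let $\Phi_i$ be a differentiable convex function with superlinear growth, determined by the gradients $g_1,\dots,g_i$. The *potential learner* on $\mathcal K$ plays
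$$x_{i+1}=\nabla\Phi_i(y_i),\qquad y_i\in\operatorname*{argmin}_y\Big\{\Phi_i(y)+h_{\mathcal K}\Big(-\sum_{j\le i}g_j-y\Big)\Big\}. \tag{4}$$
The optimality condition gives $x_{i+1}\in\mathcal K$. This is follow-the-regularized-leader in dual form.

For $A\succeq0$, put $V_i=\sum_{j\le i}\|g_j\|_A^2$. We combine three kinds of potentials:
$$P_i^A(y)=\tfrac12\big(\|y\|_A^2-V_i\big),\qquad Q_i^A(y)=\big(\|y\|_A^2-5V_i\big)_+^2-32V_i^2,\qquad E_i^A(y)=e^{-2V_i}\cosh\|y\|_A .$$
The first gives lazy gradient descent. The second encodes a fourth-moment martingale inequality, following the Burkholder method of Foster et al. (2018). The third is the potential of Pinelis (1994), used as in parameter-free learning (McMahan and Orabona, 2014). Adding learners in order to combine their guarantees follows Cutkosky (2019).

**The algorithm.** Set $\mu=3\ell$ and $\lambda=32\mu^2$. On the first task, run Euclidean projected gradient descent with step size one. Before task $t\ge2$, compute
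$$K_t=G_{t-1}+\lambda(I+U_{t-1})^{-1},\qquad H_t=H(U_{t-1},K_t),\qquad A_{t,\tau}=A_\tau(U_{t-1},K_t).$$
During the task, run three learners. All of them use the subgradients $g_i=g_{t,i}$ at the points actually played.

1. Let $x_i-\bar u_{t-1}$ be the output of the potential learner on $\mathcal W-\bar u_{t-1}$ with
$$\Phi_i=\frac1{c_t}\Big(P_i^{H_t}+\frac2\pi\int_0^\infty Q_i^{A_{t,\tau}}\,d\tau+\frac1TE_i^{\mu^2K_t^{-1}}\Big). \tag{5}$$
2. Let $z_i$ be the output of Euclidean projected gradient descent with step size one.
3. Let $p_i$ be the output of the potential learner on $[0,1]$, with potential $T^{-1}E^{A}_i$ for $A=1/4$ and with scalar gradients $\langle g_i,z_i-x_i\rangle$.

Play $w_{t,i}=(1-p_i)x_i+p_iz_i$. The last step is an asymmetric aggregation in the spirit of Even-Dar et al. (2008) and Sani et al. (2014). It caps the regret of every task at almost no cost.

**Theorem 1.** *Suppose that $u_t\in\mathcal W$ is revealed at the end of task $t$. For every sequence of tasks, the algorithm above satisfies*
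$$\mathrm{Reg}\le F(U,G)+C\,\ell^4\,L\sqrt m\,\Big(D+\sum_k\sigma_k\wedge D\Big).$$

The proof is given in Section 6.3.

### Comments

- **Rate in the number of tasks.** If the optima lie in an affine subspace of dimension $r\le d$, the excess per task is $\tilde O(LD\sqrt m\,(r+1)/T)$. The learner knows neither the subspace nor $r$.
- **Dependence on the dimension.** The bound does not involve $d$. For instance, if $D=1$ and the $k$-th eigenvalue of $U/T$ is at most $k^{-2a}$ with $a>1$, the excess per task is $\tilde O(L\sqrt m\,T^{-1+1/(2a)})$.
- **Leading constant.** The benchmark can grow linearly in $T$. Any fixed factor larger than one in front of it would prevent the bound on the average excess from vanishing.
- **Regularization.** Adding a multiple of the identity to $G$ can increase the benchmark in proportion to $\sum_k\sigma_k$. The term $\lambda(I+U)^{-1}$ fades in the directions where tasks vary, and it costs at most $\sqrt\lambda\sum_k\sigma_k\wedge1$.
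- **Computational complexity.** One diagonalization of $K_t^{1/2}U_{t-1}K_t^{1/2}$ gives $H_t$ and all the $A_{t,\tau}$. Each round then solves the convex program (4), which costs more than a gradient step. We have not optimized this cost or the power of $\ell$.

## 3 Unobserved comparators and transfer risk bound

In statistical problems, the natural comparator is the minimizer of the population risk, which the learner never sees. We therefore look for a bound that holds for all $u_1,\dots,u_T$ at once.

**A joint potential for all tasks.** Translate $\mathcal W$ so that it contains $0$. We run a single potential learner on $\mathcal W^T\subset\mathbb R^{d\times T}$. In a round of task $t$, we play column $t$ of its output and give it the gradient $g_{t,i}e_t^\top$.

Let $n_t$ be the number of rounds of task $t$ played so far. Let $\hat G$ be the sum of $gg^\top$ over all past rounds. Set $\rho=4\ell$ and $\mathcal S=\{2^{-j}:2\le j\le\lceil2\ell\rceil\}$. For $Y=[y_1,\dots,y_T]$ and $\eta\in\mathcal S$, define
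$$Z_\eta(Y)=\frac{\eta}{4\rho^2}\Big(\sum_t\big(1-\tfrac{\eta n_t}m\big)y_ty_t^\top-(1+2\eta)\hat G\Big).$$
The potential is
$$\Phi(Y)=\frac{\|Y\mathbf 1\|^2-\operatorname{tr}\hat G}{2\sqrt T}+\frac1T\sum_tE^{I/4}_{n_t}(y_t)+\frac1{T^2}\sum_{\eta\in\mathcal S}\operatorname{tr}\big(e^{Z_\eta(Y)}-I\big). \tag{6}$$
The $t$-th term of the middle sum uses only the gradients of task $t$.

Matrix exponential potentials are standard in online matrix prediction (Hazan et al., 2012; Foster et al., 2018), where the exponent is affine in $Y$. Here the exponent is quadratic in $Y$, which keeps the logarithms away from the leading term.

**Theorem 2.** *For every sequence of tasks, even arbitrarily interleaved, and simultaneously for all $u_1,\dots,u_T\in\mathcal W$, this algorithm satisfies*
$$\mathrm{Reg}\le F(U,G)+C\,L\sqrt m\,\Big(D\sqrt T+\ell^{5/2}\sum_k\sigma_k\Big).$$

**Generalization bound for finite samples.** Let the tasks be i.i.d. random distributions $\nu_1,\dots,\nu_T$, processed in order. Each supplies $m$ i.i.d. labeled examples whose features $\xi$ satisfy $\|\xi\|\le L$. The loss is a convex $1$-Lipschitz function of the prediction $\langle w,\xi\rangle$.

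Let $w_\nu$ minimize the risk $\mathcal R_\nu$ over $\mathcal W$. Set $\Sigma=\operatorname{Cov}(w_\nu)$ and $\Omega=\mathbb E\,\xi\xi^\top$, and let $\hat w_t$ be the average iterate on task $t$.

**Corollary 1.** *The algorithm of Theorem 2 satisfies*
$$\frac1T\sum_t\mathbb E\big[\mathcal R_{\nu_t}(\hat w_t)-\mathcal R_{\nu_t}(w_{\nu_t})\big]\le\frac{F(\Sigma,\Omega)}{\sqrt m}+\frac{CL\big(D+\ell^{5/2}\operatorname{tr}\Sigma^{1/2}\big)}{\sqrt{mT}}.$$

The left side is the expected excess risk on a new task when meta-training is stopped before a uniformly chosen task. The first term on the right is the guarantee of gradient descent tuned with full knowledge of the task distribution. The bound requires no strong convexity and no condition on the diversity of the tasks.

## 4 Lower bounds

In this section $\mathcal W$ is the unit ball and $L=1$.

**Theorem 3.** *Let $m\ge4$ and $a_1\ge\dots\ge a_T\ge0$. In each case below there is a random instance, independent of the learner, on which every randomized learner has expected excess regret at least the stated amount.*

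*(a) If $d\ge mT$, the amount is $\frac14\sqrt m\,(1+\sum_ka_k\wedge1)$. Here $u_t$ minimizes the total loss of task $t$ and is revealed after it, and $\sigma_k\le a_k$ for all $k\le T$.*

*(b) If $d\ge mT$ and $\sum_ka_k^2\le T$, the amount is $\frac14\sqrt m\,(\sqrt T+\sum_ka_k)$. Here the comparators are not revealed, and $\sigma_k\le a_k$ for all $k\le T$.*

*(c) In any dimension, the amount is $\frac1{13}\sqrt m\,(T\wedge\lfloor d/8\rfloor)$. Here $u_t$ is again a revealed minimizer.*

The spectrum of any points of the unit ball satisfies $\sum_k\sigma_k^2\le T$, so (b) covers every attainable spectrum. By (c) and Theorem 1, for $d\ge8$ the minimax excess per task with observed optima is
$$\tilde\Theta\big(\sqrt m\,(1\wedge d/T)\big).$$
This rate requires a change of the within-task algorithm, as the next result shows.

**Proposition 1.** *Let $d=1$ and let $m\ge256T$ be even. Suppose that on each task the learner runs projected gradient descent, with a starting point and a constant step size chosen deterministically from the past. Then its excess regret is at least $\sqrt{mT}/32$ on some instance with revealed minimizers.*

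## 5 Conclusion

We have characterized, up to logarithms, the cost of competing with the best initialization and full-matrix preconditioner across tasks. It is the truncated nuclear norm of the centered comparators when they are observed. When they are not, it is their nuclear norm plus a $\sqrt T$ term for the initialization. The exact logarithmic factors remain open. So does the question of whether the same guarantees can be reached at the cost of one preconditioned gradient step per round.

## 6 Proofs

By convexity of the losses, it suffices in Theorems 1 and 2 to bound $\sum_{t,i}\langle g_{t,i},w_{t,i}-u_t\rangle$.

### 6.1 Proof of Lemma 1

**Variational formulas.** For $U=XX^\top$ and $K\succeq0$ we have (see Bhatia et al., 2019)
$$F(U,K)=\inf_{H\succ0}\tfrac12\big(\langle H^{-1},U\rangle+\langle H,K\rangle\big)=\|K^{1/2}X\|_*=\max_{YY^\top\preceq K}\langle Y,X\rangle. \tag{7}$$
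The last equality is the duality between the nuclear and operator norms. Thus $F$ is jointly concave and increasing in each argument. It is subadditive in $K$, because $\operatorname{tr}(A+B)^{1/2}\le\operatorname{tr}A^{1/2}+\operatorname{tr}B^{1/2}$ for $A,B\succeq0$.

Appending the column $v$ to $X$ and the column $y$ to $Y$ in (7) gives
$$\langle y,v\rangle+F(U,K'-yy^\top)\le F(U+vv^\top,K')\qquad\text{whenever }yy^\top\preceq K'. \tag{8}$$

**Perturbation argument.** With $M=K^{1/2}UK^{1/2}$ we have $A_\tau=K^{-1/2}M(M+\tau^2I)^{-1}K^{-1/2}$. Integrating in $\tau$ gives (3).

Since $\int_0^\infty\log(1+x/\tau^2)\,d\tau=\pi\sqrt x$, we also have
$$F(U,K)=\frac1\pi\int_0^\infty\log\det\big(I+\tau^{-2}U^{1/2}KU^{1/2}\big)\,d\tau .$$
Hence, for symmetric $B\succeq-K/2$,
$$F(U,K+B)-F(U,K)=\frac1\pi\int_0^\infty\log\det\big(I+A_\tau^{1/2}BA_\tau^{1/2}\big)\,d\tau .$$
The eigenvalues of $A_\tau^{1/2}BA_\tau^{1/2}$ are at least $-1/2$, because $A_\tau\preceq K^{-1}$. On that range $x-x^2\le\log(1+x)\le x$. Therefore
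$$-\frac1\pi\int_0^\infty\operatorname{tr}\big[(A_\tau B)^2\big]\,d\tau\le F(U,K+B)-F(U,K)-\tfrac12\langle H,B\rangle\le0. \tag{9}$$

Take $B=\Gamma-yy^\top$, which satisfies $B\succeq-K/2$. The cross term in $\operatorname{tr}[(A_\tau B)^2]$ is nonpositive, so this trace is at most $b_\tau^2+\|y\|_{A_\tau}^4$. The lemma follows from the left inequality in (9) and from (8) with $K'=K+\Gamma$. ∎

### 6.2 Auxiliary results

Call a potential *admissible* at step $i$ and point $y$ if
$$\Phi_{i+1}(y-g_{i+1})\le\Phi_i(y)-\langle\nabla\Phi_i(y),g_{i+1}\rangle .$$
Nonnegative combinations of admissible potentials are admissible.

**Lemma 2.** *If the potential is admissible at $(i,y_i)$ for all $i<n$, then the learner (4) satisfies, for all $v\in\mathcal K$,*
$$\sum_{i\le n}\langle g_i,x_i-v\rangle\le\Phi_0(0)+\langle y_n,v\rangle-\Phi_n(y_n).$$

*Proof.* Let $\Psi_i$ be the minimum value in (4). Evaluating the next objective at $y_i-g_{i+1}$ gives $\Psi_{i+1}\le\Psi_i-\langle x_{i+1},g_{i+1}\rangle$. Sum these inequalities. Then use $\Psi_0\le\Phi_0(0)$ and $\Psi_n\ge\Phi_n(y_n)-\langle\sum_ig_i+y_n,v\rangle$. ∎

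**Lemma 3.** *The potentials $P^A$ and $Q^A$ are always admissible, and $E^A$ is admissible when $\|g_{i+1}\|_A\le1/2$. Moreover $Q_i^A(y)\ge\frac12\|y\|_A^4-57V_i^2$.*

*Proof.* Write $g=g_{i+1}$, $V=V_i$, $p=y^\top Ag$ and $q=\|g\|_A^2$. For $P^A$ the admissibility inequality is an identity.

For $Q^A$, let $z=\|y\|_A^2-5V$, which changes by $h=-2p-4q$. Since $p^2\le(z_++5V)q$,
$$(z+h)_+^2\le z_+^2+2z_+h+8p^2+32q^2\le z_+^2-4z_+p+40Vq+32q^2 .$$
The last two terms sum to at most $32(V+q)^2-32V^2$, and $\nabla Q_i^A(y)=4z_+Ay$. This proves admissibility. The lower bound follows from $\|y\|_A^4\le2z_+^2+50V^2$.

For $E^A$, let $\varphi(r)=\cosh\|y-rg\|_A$. The Hessian of $\cosh\|\cdot\|$ is at most $\cosh\|\cdot\|$ times the identity. So $\varphi''\le q\varphi\le2q\varphi(0)$ on $[0,1]$. Also $|\varphi'(0)|\le\varphi(0)/2$. Thus
$$\varphi(1)\le\varphi(0)+\varphi'(0)+q\varphi(0)\le e^{2q}\big(\varphi(0)+\varphi'(0)\big).\qquad∎$$

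Every term of (5) and (6) is convex and even in its argument. Each term therefore contributes a nonnegative amount to $\langle y,\nabla\Phi(y)\rangle$. Superlinear growth comes from the $\cosh$ terms.

The next lemma applies the elliptical potential argument to a subsequence, as in bounds on the eluder dimension (Russo and Van Roy, 2013).

**Lemma 4.** *Let $W\succeq0$ and $0<b\le1$, and let $k$ be the number of eigenvalues of $W$ above $b/4$. The number $n$ of tasks with $\langle A_1(W,G_{t-1}),\Gamma_t\rangle\ge b$ satisfies*
$$nb\le4k\log(1+T\|W\|).$$

*Proof.* Accumulate the matrices $\Gamma_t$ of these tasks only, in a matrix $G'$. Just before such a task we have $G'\preceq G_{t-1}$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, the task increases $\log\det(I+WG')$ by at least $\log(1+b)\ge b/2$.

At the end $\operatorname{tr}G'\le n$. Split $W=W'+W''$ spectrally, with $W'$ of rank $k$ and $\|W''\|\le b/4$. By concavity of $\log\det$,
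$$\frac{nb}2\le\log\det\big(I+G'^{1/2}W'G'^{1/2}\big)+\langle G',W''\rangle\le k\log(1+T\|W\|)+\frac{nb}4.\qquad∎$$

### 6.3 Proof of Theorem 1

Set $N=\sum_k\sigma_k\wedge1$ and $r_t=\sum_i\langle g_{t,i},w_{t,i}-u_t\rangle$. For $t\ge2$, let $r_t'$ be the same sum with $x_i$ in place of $w_{t,i}$, and define
$$\Delta_t=F(U_t,K_t+\Gamma_t)-F(U_{t-1},K_t)\ge0,\qquad b_{t,\tau}=\langle A_{t,\tau},\Gamma_t\rangle .$$

#### 6.3.1 Bounding the regret of one task

**The cap.** Gradient descent with step size one has linearized regret at most $1$ on any task. In particular $r_1\le1$.

The squares of the scalar gradients $\gamma_i=\langle g_i,z_i-x_i\rangle$ sum to at most $1$. Lemmas 2 and 3 give, for $p\in\{0,1\}$,
$$\sum_i\gamma_i(p_i-p)\le\frac1T+\sup_y\Big(py-\frac{e^{y/2}}{4T}\Big).$$
The supremum is $0$ for $p=0$ and $2\ell-2$ for $p=1$. Consequently, for every $t\ge2$,
$$r_t\le r_t'+1/T\qquad\text{and}\qquad r_t\le2\ell. \tag{10}$$

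**Regular tasks.** Call a task $t\ge2$ *regular* if $\mu^2\langle K_t^{-1},\Gamma_t\rangle\le1/4$. On a regular task, the potential (5) is admissible at every step.

Let $y=y_m$ be the final point in (4), and put $q=\mu\|y\|_{K_t^{-1}}$. The vector $\nabla\Phi_m(y)$ lies in $\mathcal W-\bar u_{t-1}$, so its norm is at most $1$. Since $\|K_t\|\le T+\lambda$,
$$\frac{e^{-1/2}}T\,q\sinh q\le\langle y,\nabla\Phi_m(y)\rangle\le\|y\|\le\frac{\sqrt{T+\lambda}}\mu\,q\le6\sqrt T\,q .$$
Hence $\sinh q\le10T^{3/2}$, which implies $q\le3\ell/2$. This means $\|y\|_{K_t^{-1}}\le1/2$.

Lemmas 2 and 3 give
$$c_tr_t'\le\frac1T+\langle y,v_t\rangle-\frac{\|y\|_{H_t}^2-\langle H_t,\Gamma_t\rangle}2-\frac1\pi\int_0^\infty\big(\|y\|^4_{A_{t,\tau}}-114\,b_{t,\tau}^2\big)\,d\tau .$$
We bound $\langle y,v_t\rangle$ by Lemma 1, and all terms involving $y$ cancel. Now write $r_t=c_tr_t+(1-c_t)r_t$, and use (10) together with $1-c_t\le1/t$. We obtain
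$$r_t\le\Delta_t+\frac2T+\frac{2\ell}t+37\int_0^\infty b_{t,\tau}^2\,d\tau. \tag{11}$$

If $\Delta_t\ge2\ell$, then (10) already gives $r_t\le\Delta_t$. So we need (11) only on the set $\mathcal J$ of regular tasks with $\Delta_t<2\ell$.

On a regular task, $b_{t,\tau}\le1/36$ and $b_{t,\tau}$ is nonincreasing in $\tau$. By monotonicity of $F$ and by (9) with $B=\Gamma_t$, for every $\tau>0$,
$$\Delta_t\ge\frac1\pi\int_0^\infty\big(b_{t,s}-b_{t,s}^2\big)\,ds\ge\frac{\tau\,b_{t,\tau}}4 .$$
Therefore
$$b_{t,\tau}\le1\wedge\frac{8\ell}\tau\qquad\text{for all }t\in\mathcal J,\ \tau>0. \tag{12}$$

#### 6.3.2 Bounding the number of irregular tasks

We have
$$K_t^{-1}=A_1\big((I+U_{t-1})/\lambda,\,G_{t-1}\big)\preceq A_1(W,G_{t-1}),\qquad W=(I+U)/\lambda .$$
Apply Lemma 4 with $b=1/(4\mu^2)$. An eigenvalue $(1+\sigma_k^2)/\lambda$ exceeds $b/4$ exactly when $\sigma_k>1$, which holds for at most $N$ indices. Since $\|W\|\le T$, there are at most $32\mu^2\ell N$ irregular tasks. By (10), their total regret is at most $C\ell^4N$.

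#### 6.3.3 Bounding the second-order terms

We have $A_{t,\tau}\preceq A_1(U/\tau^2,G_{t-1})$. For $\tau\ge1/T$, the logarithm in Lemma 4 is then at most $\log(1+T^4)\le4\ell$. By (12) and Lemma 4,
$$\begin{aligned}
\sum_{t\in\mathcal J}b_{t,\tau}^2&=\int_0^{1\wedge8\ell/\tau}2b\;\#\{t\in\mathcal J:b_{t,\tau}\ge b\}\,db\\
&\le32\ell\int_0^{1\wedge8\ell/\tau}\#\{k:\sigma_k^2>\tau^2b/4\}\,db\\
&=32\ell\sum_k\min\Big\{1,\frac{8\ell}\tau,\frac{4\sigma_k^2}{\tau^2}\Big\}.
\end{aligned}$$
We integrate the $k$-th minimum over $\tau>0$ in two ways. Dropping its middle entry gives the bound $4\sigma_k$. Splitting the range at $1$ and $T$, and using $\sigma_k^2\le T$, gives the bound $1+8\ell\log T+4\le10\ell^2$. So the integral is at most $10\ell^2(\sigma_k\wedge1)$.

For $\tau<1/T$ we simply use $\sum_{t\in\mathcal J}b_{t,\tau}^2\le T$. Altogether,
$$\sum_{t\in\mathcal J}\int_0^\infty b_{t,\tau}^2\,d\tau\le1+320\,\ell^3N. \tag{13}$$

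#### 6.3.4 Bounding $\sum_t\Delta_t$

Let $R_t=\lambda(I+U_t)^{-1}$ and $F_t=F(U_t,G_t+R_t)$, so that $F_1=0$. Then
$$\Delta_t=F_t-F_{t-1}+\big[F(U_t,G_t+R_{t-1})-F(U_t,G_t+R_t)\big].$$
By (3), the mapping $H$ is decreasing in its second argument. Hence
$$H(U_t,G_t+R_t)\preceq H(U_t,R_t)=\big(U_t(I+U_t)/\lambda\big)^{1/2}\preceq(I+U_t)/\sqrt\lambda .$$
Since $R_{t-1}\succeq R_t$, the right inequality in (9) bounds the bracket by
$$\frac{\langle I+U_t,\,R_{t-1}-R_t\rangle}{2\sqrt\lambda}=\frac{\sqrt\lambda}2\,\|v_t\|^2_{(I+U_{t-1})^{-1}}\le\sqrt\lambda\,\log\frac{\det(I+U_t)}{\det(I+U_{t-1})}.$$
The last step uses $x\le2\log(1+x)$ on $[0,1]$. These terms sum to $\sqrt\lambda\sum_k\log(1+\sigma_k^2)\le\sqrt\lambda\,\ell N$.

By subadditivity,
$$F_T\le F(U,G)+\sqrt\lambda\sum_k\frac{\sigma_k}{\sqrt{1+\sigma_k^2}}\le F(U,G)+\sqrt\lambda\,N .$$
Thus $\sum_t\Delta_t\le F(U,G)+C\ell^2N$.

We now add up the tasks. We use (11) and (13) on $\mathcal J$, the bound $r_t\le\Delta_t$ on the other regular tasks, and Section 6.3.2 on the irregular ones. Since every $\Delta_t$ is nonnegative,
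$$\sum_tr_t\le F(U,G)+C\ell^4(1+N).$$
Undoing the rescaling proves the theorem. ∎

### 6.4 Proof of Theorem 2

**Bounding the columns.** Let $Y$ be any point produced by (4), and put $q=\frac12\max_t\|y_t\|$. The columns of $\nabla\Phi(Y)$ have norm at most $1$, so
$$\frac{e^{-1/2}}T\,q\sinh q\le\langle Y,\nabla\Phi(Y)\rangle\le2Tq .$$
This gives $\sinh q\le4T^2$, and hence $\max_t\|y_t\|\le4\ell=\rho$.

**Admissibility.** Lemma 3 covers the first two terms of (6). For the third, consider a round of task $t$ with gradient $g$, and recall that $\|g\|^2\le1/m$. Write $y=y_t$, $\omega=1-\eta n_t/m$ and $\theta=\eta/(4\rho^2)$. Set
$$J=-\theta\omega\,(yg^\top+gy^\top).$$
When $y$ is replaced by $y-g$ and the counters are updated, $Z=Z_\eta(Y)$ changes by
$$J+\theta\Big((\omega-1-2\eta)\,gg^\top-\frac\eta m(y-g)(y-g)^\top\Big)\preceq J-\frac{\theta\eta}2\Big(\frac{yy^\top}m+gg^\top\Big).$$
Here we used $(y-g)(y-g)^\top\succeq\frac12yy^\top-gg^\top$. On the other hand, $\|J\|\le1/2$ and
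$$J^2\preceq2\theta^2\big(\|g\|^2yy^\top+\|y\|^2gg^\top\big)\preceq\frac{\theta\eta}2\Big(\frac{yy^\top}m+gg^\top\Big).$$
So the new exponent is at most $Z+J-J^2$, and $\operatorname{tr}\exp$ is monotone.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^{x-x^2}\le1+x$ for $x\ge-1/2$, it gives
$$\operatorname{tr}e^{Z+J-J^2}\le\operatorname{tr}\big(e^Z(I+J)\big)=\operatorname{tr}e^Z-\langle2\theta\omega\,e^Zy,\,g\rangle .$$
The vector $2\theta\omega\,e^Zy$ is the gradient of $\operatorname{tr}e^Z$ with respect to $y_t$. This proves admissibility.

**A bound in every direction.** Let $Y$ now be the final point, and let $X=[u_1-\bar u,\dots,u_T-\bar u]$. We apply Lemma 2 to the comparator $\bar u\mathbf 1^\top+X$, using three facts.

- The initial potential is $\Phi_0(0)=1$.
- The term $\langle Y\mathbf 1,\bar u\rangle$ exceeds the first term of (6) by at most $\sqrt T$.
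- Since $Z_\eta\succeq-G$ and $\operatorname{tr}G\le T$, we have $\operatorname{tr}(e^{Z_\eta}-I)\ge e^{\lambda_{\max}(Z_\eta)}-1-T$.

As $|\mathcal S|(1+T)/T^2\le9$, we obtain
$$\mathrm{Reg}\le10+\sqrt T+\langle Y,X\rangle-T^{-2}\max_{\eta\in\mathcal S}e^{\lambda_{\max}(Z_\eta)}. \tag{14}$$
If $\lambda_{\max}(Z_\eta)>4\ell$ for some $\eta$, the last term outweighs $\langle Y,X\rangle\le\rho T$ and the theorem follows.

Otherwise, set $\Lambda=5\rho\sqrt\ell$. Since $\eta\le1/4$,
$$YY^\top\preceq(1+4\eta)\,G+\frac{\Lambda^2}\eta I\qquad\text{for all }\eta\in\mathcal S .$$
Fix a unit vector $x$ and let $a=\|G^{1/2}x\|\le\sqrt T$. The number $\eta_*=\Lambda/(4(a+\Lambda))$ lies in $[1/(8T),1/4]$, so some $\eta\in\mathcal S$ lies in $(\eta_*/2,\eta_*]$. For this $\eta$,
$$\|Y^\top x\|^2\le a^2+\Lambda a+8\Lambda(a+\Lambda)\le(a+5\Lambda)^2 .$$
Thus, with $\alpha=5\Lambda$,
$$\|Y^\top x\|\le\|G^{1/2}x\|+\alpha\|x\|\qquad\text{for all }x\in\mathbb R^d. \tag{15}$$

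**Bounding $\langle Y,X\rangle$.** We may assume $X\ne0$. Let $M=(X^\top GX)^{1/2}$. Then $\operatorname{tr}M=F(U,G)$, and $\|G^{1/2}Xz\|=\|Mz\|$ for all $z\in\mathbb R^T$.

Let $\Pi$ be the spectral projection of $M$ for an interval $(s,2s]$ with $s>0$. Choose an orthonormal basis $(z_k)$ of its range, made of right singular vectors of $XM^{-1/2}\Pi$. Then
$$X\Pi=\sum_k\big(XM^{-1/2}z_k\big)\big(M^{1/2}z_k\big)^\top .$$
Applying (15) to each vector $XM^{-1/2}z_k$ gives
$$\begin{aligned}
\langle Y,X\Pi\rangle&\le\sum_k\big(\|M^{1/2}z_k\|+\alpha\|XM^{-1/2}z_k\|\big)\,\|M^{1/2}z_k\|\\
&\le\operatorname{tr}(M\Pi)+\alpha\sqrt{2s}\,\|XM^{-1/2}\Pi\|_*\\
&\le\operatorname{tr}(M\Pi)+\sqrt2\,\alpha\|X\|_* .
\end{aligned}$$

Next let $\Pi_0$ be the spectral projection for $[0,s_0]$, where $s_0=\alpha\|X\|_*/T$. Expanding in right singular vectors of $X\Pi_0$ and using (15) gives
$$\langle Y,X\Pi_0\rangle\le Ts_0+\alpha\|X\|_*=2\alpha\|X\|_* .$$
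Since $\|M\|\le\sqrt T\|X\|_*$, at most $3\ell$ dyadic intervals cover the rest of the spectrum. Summing over the intervals,
$$\langle Y,X\rangle\le F(U,G)+C\ell^{5/2}\|X\|_* .$$
Since $\|X\|_*=\sum_k\sigma_k$, inserting this in (14) and undoing the rescaling proves the theorem. ∎

### 6.5 Proof of Corollary 1

Take $u_t=w_{\nu_t}$. Given $\nu_t$, each iterate is independent of the example on which it is evaluated. By convexity of the risk, the left side is therefore at most $\mathbb E\,\mathrm{Reg}/(mT)$.

Each subgradient satisfies $gg^\top\preceq\xi\xi^\top$, so $\mathbb EG\preceq mT\Omega$. Also $\mathbb EU\preceq T\Sigma$. Concavity and monotonicity give
$$\mathbb EF(U,G)\le T\sqrt m\,F(\Sigma,\Omega),\qquad\mathbb E\operatorname{tr}U^{1/2}\le\sqrt T\operatorname{tr}\Sigma^{1/2}.$$
It remains to apply Theorem 2. ∎

### 6.6 Proof of Theorem 3

Let the $\varepsilon_{t,i}$ be independent uniform signs. Centering the matrix $[u_1,\dots,u_T]$ multiplies it by a projection, so it cannot increase any singular value. By (7), we also have $F(U,G)\le\|G\|^{1/2}\sum_k\sigma_k$.

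For (a) and (b), take $mT$ orthonormal vectors $e_{t,i}$ and set $q_t=m^{-1/2}\sum_i\varepsilon_{t,i}e_{t,i}$. Each loss will depend on its own coordinate $\langle e_{t,i},w\rangle$ only, so $G\preceq I$.

**(a)** Take $u_t=(a_t\wedge1)q_t$ and $f_{t,i}(w)=|\langle e_{t,i},w-u_t\rangle|$. The comparator has zero loss. The learner has expected loss at least $(a_t\wedge1)/\sqrt m$ in each round, because $\varepsilon_{t,i}$ is independent of its prediction. Moreover $\sigma_k\le a_k\wedge1$. The expected excess is thus at least $(\sqrt m-1)\sum_ka_k\wedge1$.

For a second instance, take $u_t=q_1$ for all $t$. Use losses of the same form on the first task and zero losses afterwards. Then $U=0$ and the expected excess is at least $\sqrt m$. Since $\sqrt m-1\ge\sqrt m/2$, one of the two instances gives the claim.

**(b)** Take $f_{t,i}(w)=-\varepsilon_{t,i}\langle e_{t,i},w\rangle$, so that every learner has expected loss zero. By the Schur–Horn theorem, every symmetric matrix is orthogonally similar to one with constant diagonal. Hence there is a $T\times T$ matrix $B\succeq0$ with eigenvalues $a_k$ and with $(B^2)_{tt}\le1$ for all $t$.

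The columns of $[q_1,\dots,q_T]B$ lie in the unit ball, and we use them as comparators. They satisfy $\sigma_k\le a_k$ and have total loss $-\sqrt m\operatorname{tr}B$. The expected excess is thus at least $(\sqrt m-1)\sum_ka_k$.

The constant comparator $T^{-1/2}\sum_tq_t$ has $U=0$ and gives expected excess $\sqrt{mT}$. Again one of the two choices gives the claim.

**(c)** Let $r=T\wedge\lfloor d/8\rfloor$. On the first $r$ tasks, use linear losses whose gradients cycle through the coordinate vectors, with independent signs. On the remaining tasks, use zero losses and $u_t=0$. Then
$$G\preceq\lceil mr/d\rceil I\preceq\frac m4I,\qquad\text{so}\qquad F(U,G)\le\frac{r\sqrt m}2 .$$
For $t\le r$, the sum $s=\sum_ig_{t,i}$ satisfies $\mathbb E\|s\|^2=m$ and $\mathbb E\|s\|^4\le3m^2$. Hölder's inequality gives $\mathbb E\|s\|\ge\sqrt{m/3}$. The minimizer has loss $-\|s\|$, while the learner has expected loss zero. The claim follows from $1/\sqrt3-1/2>1/13$. ∎

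### 6.7 Proof of Proposition 1

Set $h_0=1/(16\sqrt{mT})$, so that $1/h_0\le m$.

As long as the chosen step size is at least $h_0$, present a task with linear losses and alternating gradients $\pm1$. Begin with $+1$ if the starting point is nonnegative, and with $-1$ otherwise. The total loss of such a task is identically zero, so $u_t=0$ is a minimizer. Each pair of rounds costs the learner at least $h_0$. If this lasts for all $T$ tasks, then $U=0$ and the regret is at least $Tmh_0/2=\sqrt{mT}/32$.

Otherwise, consider the first task whose step size is below $h_0$. Let $u_t\in\{-1,1\}$ be at distance at least $1$ from the starting point, and present the loss $-u_tw$ in every round. The regret on this task is at least
$$\sum_{i=0}^{m-1}(1-ih_0)_+\ge\frac1{2h_0}=8\sqrt{mT}.$$
Give all later tasks zero losses and the comparator $0$. Every other task has nonnegative regret. Since $U\le1$ and $G\le mT$, we have $F(U,G)\le\sqrt{mT}$, and the excess is at least $7\sqrt{mT}$. ∎
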